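# On the two-terminal networks whose Price of Anarchy is monotone in the fleet size

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a network with one origin and one destination, shared by selfish drivers and by one coordinated fleet that minimizes its own travel time. Delays are smooth and increasing, and they make the fleet's problem strictly convex. We determine the directed networks on which the Price of Anarchy (PoA) is non-increasing in the fleet share for all such delays. They are the series compositions of series-parallel networks and *bridges*. A bridge is a Wheatstone network in which three specified links may be replaced by series-parallel networks and the other two by paths. On these networks the equilibrium load is unique, and neither convex delays nor strong monotonicity are needed. On every other two-terminal network, with or without cycles, there are convex delays for which enlarging the fleet increases the PoA.

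## I. Introduction

A ride-hailing company or a navigation service can route many vehicles jointly, so as to minimize their total travel time. When such a fleet takes over all the demand, the traffic assignment is optimal. One would like to know whether efficiency improves steadily on the way there.

Toso, Parise, Frasca and Kibangou [1, Theorem 2] proved that the PoA is non-increasing in the fleet share on parallel networks. They assume convex delays, a strongly monotone game operator, and finitely many changes in the sets of used links. They ask whether the result extends to other two-terminal networks and to more general delays. This paper answers both questions.

#### Contribution

We consider one origin-destination (OD) pair and one fleet. Of the hypotheses on delays in [1], we keep only smoothness and the condition that makes the game convex (Assumption 1 below).

Theorem 1 proves that the PoA is non-increasing on every series composition of series-parallel networks and bridges. The travel time of the selfish drivers and the average travel time of the fleet are non-increasing too. None of the three assumptions listed above is needed.

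Theorem 2 proves that no other directed network has a non-increasing PoA for all convex delays. Failure is always due to one of four networks with at most seven links. On three of them it occurs with affine delays, hence within the strongly monotone setting of [1].

#### Related work

Games with both selfish and coordinated users go back to Harker [2]. The closest result besides [1] is due to Wan [3]. On parallel networks with convex delays, she proved that the social cost, the individuals' cost and the average cost of a single coalition all decrease with its size. Theorem 1 extends this in both topology and delays.

Other works compare an equilibrium with coalitions to the Wardrop equilibrium, which corresponds to fleet share zero. With convex delays, coalitions do no harm on parallel networks [4] or on series-parallel networks [5]. In general they can do harm [6]–[8], and our Example 1 is of this kind. Such comparisons do not order two positive fleet shares. Huang [9] compares atomic games before and after collusion, with a positive result for affine delays on "well-designed" networks. Yi and Wei [10] study vehicles that minimize the social cost, which is a different objective.

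Our Lemma 2 is related to the nesting of equilibrium flows in [3], [5]. Lemma 3 adapts the sign comparisons used to prove uniqueness in [11]–[13]. For Braess's paradox, series-parallel networks form the exact boundary [14]. Here the boundary is different, since the Wheatstone network has a monotone PoA.

#### Paper organization

Section II defines the game and the classes of networks. Section III gives two inequalities valid on every network. Section IV proves the two theorems. Section V contains the examples on which Theorem 2 rests, and Section VI concludes.

## II. A two-class routing game

A *network* $\mathcal G$ is a finite directed graph, possibly with parallel links, with an origin $o$ and a destination $t\ne o$. All paths are simple, and a *path of $\mathcal G$* goes from $o$ to $t$. We assume that every node and link lies on a path of $\mathcal G$, since the others carry no traffic.

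The selfish class has demand $X\ge0$ and the fleet has demand $Y\ge 0$. We set $Z=X+Y$. Each class splits its demand over the paths. The resulting loads on link $l$ are $x_l$ and $y_l$, and the aggregate load is $F_l=x_l+y_l$.

**Assumption 1.** Each delay $d_l:[0,\infty)\to[0,\infty)$ is $C^2$ and satisfies

$$2d_l'(F)+y\,d_l''(F)>0\qquad\text{for all }0\le y\le F.\tag{1}$$

This is condition (8) of [1]. Taking $y=0$ gives $d_l'>0$. It holds for every convex $C^2$ delay with $d_l'(0)>0$, and also for concave delays such as $\log(1+F)$.

The fleet minimizes $\sum_l y_ld_l(F_l)$. Its *marginal delay* on $l$ is $m_l=d_l(F_l)+y_ld_l'(F_l)$. By (1), $m_l$ is strictly increasing in $y_l$ for fixed $x_l$, so the fleet's problem is convex. Delays and marginal delays add along paths. Let $\theta$ and $\mu\ge\theta$ be their minimum values over the paths of $\mathcal G$.

**Definition 1 (Equilibria).** An assignment is an *equilibrium* if selfish users take only paths of delay $\theta$ and the fleet takes only paths of marginal delay $\mu$.

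Write $d$ and $m$ for the vectors of link delays and marginal delays. At equilibrium, if $u$ is the load of any flow of value $V$, then

$$\langle d,x\rangle=X\theta,\quad \langle m,y\rangle=Y\mu,\quad \langle d,u\rangle\ge V\theta,\quad \langle m,u\rangle\ge V\mu.\tag{2}$$

For a total demand $D>0$ and a *fleet share* $\alpha\in[0,1]$, we take $X=(1-\alpha)D$ and $Y=\alpha D$. The total delay is $T=\langle d,F\rangle$. The PoA is the equilibrium value of $T$ divided by the minimum of $T$, and this minimum does not depend on $\alpha$.

A network is *series-parallel* if it is built from single links by series and parallel compositions. The *Wheatstone network* $W$ has links $oa,ob,ab,at,bt$.

**Definition 2 (Bridges and chains).** A *bridge* is obtained from $W$ by replacing

- the links $oa$ and $bt$ with paths $\tau$ and $\sigma$, and
- the links $ob$, $ab$, $at$ with series-parallel networks $\mathcal G_0,\mathcal G_1,\mathcal G_2$.

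A *chain* is a series composition of one or more networks, each series-parallel or a bridge.

An equilibrium of such a composite network induces an equilibrium on each component, for the demands that the component carries.

## III. Variational inequality formulation and comparison of equilibria

Equilibrium loads are the solutions of the variational inequality with operator $(d,m)$ on the polytope of feasible pairs $(x,y)$. The operator is continuous, so a solution exists [15, Corollary 2.2.5].

This operator need not be monotone in the variables $(x,y)$. We show that it is always monotone in the variables $(x,F)$. When two assignments are compared, the second carries a bar, and $\Delta q=\bar q-q$ for any quantity $q$.

**Lemma 1.** *Let Assumption 1 hold. For any two load pairs $(x,y)$ and $(\bar x,\bar y)$ on one link,*

$$(F-\bar x)\,d(F)\ \ge\ \bar y\,d(\bar F)-\bar m\,\Delta F,\tag{3}$$

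$$\Delta m\,\Delta F+\Delta d\,\Delta x\ \ge\ 0.\tag{4}$$

*Both inequalities are strict if $\Delta F\ne0$.*

*Proof.* Let $\varphi(w)=w\,d(\bar x+w)$ and put $w=F-\bar x$. Since $\varphi'(\bar y)=\bar m$, inequality (3) reads $\varphi(w)\ge\varphi(\bar y)+\bar m(w-\bar y)$. By (1), $\varphi$ is strictly convex on $[0,\infty)$, which settles the case $w\ge0$. If $w<0$, then

$$\varphi(w)>w\,d(\bar x)\ge w\bar m\ge\varphi(\bar y)+\bar m(w-\bar y),$$

because $d(\bar x)\le\bar m$ and $\varphi(\bar y)\le\bar m\bar y$. Adding (3) to its copy with the two load pairs exchanged gives (4). ∎

**Proposition 1.** *Let Assumption 1 hold. Any two equilibria on the same network, with arbitrary demands, satisfy*

$$\Delta T\le\langle\bar m,\Delta F\rangle+\bar X\,\Delta\theta,\tag{5}$$

$$\langle\Delta m,\Delta F\rangle+\Delta\theta\,\Delta X\ge0.\tag{6}$$

*Both inequalities are strict if $\Delta F\neq0$.*

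*Proof.* Summing (3) over the links gives $\Delta T\le\langle\bar m,\Delta F\rangle+\langle\Delta d,\bar x\rangle$. By (2), $\langle\Delta d,\bar x\rangle\le\bar X\Delta\theta$, and (5) follows. Likewise, (2) gives $\langle\Delta d,\Delta x\rangle\le\Delta\theta\Delta X$, so summing (4) proves (6). ∎

## IV. Price of Anarchy

Assumption 1 is in force in this section. In view of (5), we look for networks with the following property.

**(P)** For any equilibria with the same total demand and shares $\alpha\le\beta$, the second being barred, $\langle\bar m,\Delta F\rangle\le0$. If $\alpha<\beta$, then also $\Delta\theta\le0$.

We prove (P) for series-parallel networks and then for bridges. We then show that the PoA can increase on every network that is not a chain.

### A. Series-parallel networks

**Lemma 2.** *On a series-parallel network, every equilibrium satisfies $\langle m,F\rangle=Z\mu$. Consequently, any two equilibria with arbitrary demands satisfy*

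$$\Delta\mu\,\Delta Z+\Delta\theta\,\Delta X\ge0.\tag{7}$$

*Proof.* The identity is trivial for one link and adds up under series composition. For a parallel composition, index the two components by $k$. By induction, it suffices to show that $\mu_k=\mu$ whenever $Z_k>0$. If $Y_k>0$, this is the equilibrium condition. If $Y_k=0<X_k$, then $\mu\le\mu_k=\theta_k=\theta\le\mu$.

The identity and (2) give

$$\langle m,\Delta F\rangle\ge\mu\Delta Z,\qquad \langle\bar m,\Delta F\rangle\le\bar\mu\Delta Z.\tag{8}$$

Together with (6), this proves (7). ∎

**Proposition 2.** *Every series-parallel network has property (P).*

*Proof.* Apply (8) and (7) with $\Delta Z=0$ and $\Delta X=-(\beta-\alpha)D$. ∎

For bridges we also need to know how a series-parallel network responds to a change $v=(\Delta X,\Delta Z)$ of its demands. Define the cones

$$K_S=\{\Delta X>0,\ \Delta Z>0\},\qquad K_C=\{\Delta X\le0\le\Delta Z\}\setminus\{0\}.$$

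The four cones $\pm K_S,\pm K_C$ partition $\mathbb R^2\setminus\{0\}$, and $\Delta Y>0$ on $K_C$.

**Lemma 3.** *For two equilibria on a series-parallel network:*

1. *if $v\in\pm K_S$, then $\pm\Delta\theta>0$;*
2. *if $v\in\pm K_C$, then $\pm\Delta\mu>0$;*
3. *if $v=0$, then the loads of both classes coincide.*

*This remains true if arbitrary constants are added to the $d_l$ and, independently, to the $m_l$.*

*Proof.* Exchanging the equilibria changes all signs, so we treat only the plus signs. For one link, statements 1 and 3 are clear. For statement 2, first lower $x$ at fixed $F$, then raise $F$ at fixed $x$. Each step that is not trivial strictly increases $m=d(F)+(F-x)d'(F)$, by (1). Added constants play no role. The three statements pass to series compositions.

Consider a parallel composition, with $v=v_1+v_2$. If $v_k\in K_S$, then $\bar X_k>0$, so $\Delta\theta\ge\Delta\theta_k>0$ by induction. If $v_k\in K_C$, then $\bar Y_k>0$, so $\Delta\mu\ge\Delta\mu_k>0$. The opposite cones give the opposite signs. Hence $v_1$ and $v_2$ cannot lie in opposite cones. In particular, $v=0$ forces $v_1=v_2=0$, which proves statement 3. It remains to show that if $v$ lies in $K_S$ or $K_C$, then some $v_k$ lies in the same cone.

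Suppose that $v\in K_S$ and $v_1,v_2\notin K_S$. A component with $\Delta X_k>0$ has $v_k\in-K_C$, and a component with $\Delta Z_k>0$ has $v_k\in K_C$. Both exist, which is impossible.

Suppose that $v\in K_C$ and $v_1,v_2\notin K_C$. We may assume $\Delta Y_1>0$, so $v_1\in\pm K_S$. If $v_1\in K_S$, then $\Delta X_2<0$ and hence $v_2\in-K_S$. If $v_1\in-K_S$, then $\Delta Z_2>0$ and hence $v_2\in K_S$. Both cases are impossible. ∎

### B. PoA monotonicity for chains

On a bridge, selfish users may take paths that are not of minimum marginal delay, so the identity of Lemma 2 can fail. We show that the flow on these paths cannot grow with the fleet.

**Proposition 3.** *Every bridge has property (P).*

*Proof.* Treat $\tau$ and $\sigma$ as single links, since sums of delays satisfy Assumption 1. For $k=0,1,2$, let *route $k$* be the set of paths through $\mathcal G_k$. The symbols $X_k,Y_k,Z_k,\theta_k,\mu_k,v_k$ refer to $\mathcal G_k$. The minimum delays and marginal delays of the routes are

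$$\begin{aligned}
\Theta_0&=\theta_0+d_\sigma,&\Theta_1&=d_\tau+\theta_1+d_\sigma,&\Theta_2&=d_\tau+\theta_2,\\
M_0&=\mu_0+m_\sigma,&M_1&=m_\tau+\mu_1+m_\sigma,&M_2&=m_\tau+\mu_2.
\end{aligned}$$

We have $\sum_k\Delta Z_k=0$ and $\sum_k\Delta X_k=\Delta X\le0$. The changes on $\tau$ and $\sigma$ are

$$v_\tau=(\Delta X-\Delta X_0,\,-\Delta Z_0),\qquad v_\sigma=(\Delta X_0+\Delta X_1,\,-\Delta Z_2).$$

The setting is symmetric under exchanging $0$ with $2$ and $\tau$ with $\sigma$.

*Step 1: the outer routes.* Let $r_k=M_k-\mu\ge0$, so that $r_kY_k=0$. We claim that $r_0Z_0=0$. Only the case $Y_0=0<X_0$ needs proof, and there $\mu_0=\theta_0$. If $Y_1=0$, then $M_0=\Theta_0=\theta\le\mu$. If $Y_1>0$, then $\Theta_0\le\Theta_1$ gives

$$M_0=\theta_0+m_\sigma\le d_\tau+\theta_1+m_\sigma\le M_1=\mu.$$

This proves the claim. By symmetry $r_2Z_2=0$, and the same identities hold at the barred equilibrium. Applying (8) to each of the five components, we obtain

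$$\langle\bar m,\Delta F\rangle\le\sum_k\bar M_k\Delta Z_k=\sum_k\bar r_k\Delta Z_k\le\bar r_1\Delta Z_1.\tag{9}$$

*Step 2: $\bar r_1\Delta Z_1\le0$.* Otherwise $\bar Y_1=0$ and $\Delta Z_1>0$. Then $\Delta X_1>0$, so $v_1\in K_S$ and $\Delta\theta_1>0$.

If $v_0\in-K_S$, then $\Delta\theta_0<0<\Delta d_\tau$, so $\Delta(\Theta_0-\Theta_1)<0$. But $X_0>0$ gives $\Theta_0\le\Theta_1$, and $\bar X_1>0$ gives $\bar\Theta_0\ge\bar\Theta_1$, a contradiction. Hence $v_0\notin-K_S$, and by symmetry $v_2\notin-K_S$.

Since $\Delta Z_1>0$, we may assume $\Delta Z_0<0$. Then $\Delta X_0\ge0$, hence $\Delta X_2<0$, hence $\Delta Z_2\ge0$. Therefore

$$v_0,\,v_\sigma\in-K_C,\qquad v_2,\,v_\tau\in K_C.$$

Lemma 3 gives $\Delta M_0<0<\Delta M_2$. On the other hand, $Y_0>0$ and $\bar Y_2>0$, so $\Delta M_2\le\Delta\mu\le\Delta M_0$. This contradiction completes the step. With (9), it proves the first part of (P).

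*Step 3: $\Delta\theta\le0$ when $\alpha<\beta$.* Sum the left side of (7) over the five components, and regroup the terms by route. The sum equals $\sum_k(\Delta M_k\Delta Z_k+\Delta\Theta_k\Delta X_k)$. By Step 1 and the equilibrium conditions, it is at most $\Delta r_1\Delta Z_1+\Delta\theta\Delta X$. Each of the five terms is non-negative, so

$$(\beta-\alpha)D\,\Delta\theta\le\Delta r_1\Delta Z_1-E,\qquad E:=\Delta\mu_1\Delta Z_1+\Delta\theta_1\Delta X_1\ge0.\tag{10}$$

If $r_1\Delta Z_1\ge0$, then Step 2 and (10) give $\Delta\theta\le0$.

Otherwise $Y_1=0$ and $\Delta Z_1<0$. Then $\Delta X_1<0$, so $v_1\in-K_S$ and $\Delta\theta_1<0$. Up to symmetry, three cases remain.

- If $\Delta Z_0,\Delta Z_2\ge0$, the loads on $\tau$ and $\sigma$ do not increase. Since $X_1>0$, we get $\Delta\theta\le\Delta\Theta_1<0$.
- If $\Delta Z_0<0$ and $\Delta X_0<0$, then $\Delta\theta_0<0$. Also $\Delta Z_2>0$, so $\Delta d_\sigma<0$. Since $X_0>0$, we get $\Delta\theta\le\Delta\Theta_0<0$.
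- If $\Delta Z_0<0\le\Delta X_0$, then $v_0\in-K_C$ and $v_\tau\in K_C$, so $\Delta\mu_0<0<\Delta m_\tau$. Since $Y_0>0$, we have $r_1=M_1-M_0$, whereas $\bar r_1\ge\bar M_1-\bar M_0$. Hence $\Delta r_1\ge\Delta m_\tau+\Delta\mu_1-\Delta\mu_0>\Delta\mu_1$. The right side of (10) equals $(\Delta r_1-\Delta\mu_1)\Delta Z_1-\Delta\theta_1\Delta X_1$, which is negative. ∎

**Theorem 1 (PoA monotonicity).** *Let $\mathcal G$ be a chain and let Assumption 1 hold. The equilibrium load is unique for every share. For $0\le\alpha<\beta\le1$, we have $\theta(\beta)\le\theta(\alpha)$ and*

$$T(\alpha)-T(\beta)\ \ge\ (1-\beta)D\,\big(\theta(\alpha)-\theta(\beta)\big).\tag{11}$$

*Hence $\mathrm{PoA}(\beta)\le\mathrm{PoA}(\alpha)$, with equality only if the two aggregate loads coincide. The average delay of the fleet is also non-increasing on $(0,1]$.*

*Proof.* The quantities in (P) add under series composition, so $\mathcal G$ has property (P) by Propositions 2 and 3.

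For two equilibria with the same share, applying (P) in both orders gives $\langle\Delta m,\Delta F\rangle\le0$. The strict form of (6) then forces $\Delta F=0$. Next, (2) gives $0\ge\langle\Delta m,\Delta y\rangle=\sum_ld_l'(F_l)(\Delta y_l)^2$, so $\Delta y=0$. This proves uniqueness.

For $\alpha<\beta$, property (P) and (5) give $\Delta\theta\le0$ and (11), which is strict if $\Delta F\ne0$. Finally, the fleet's total delay is $U=T-X\theta\ge Y\theta$. From $\Delta T\le\bar X\Delta\theta$ we get $\Delta U\le\theta\Delta Y\le U\Delta Y/Y$, that is, $\bar U/\bar Y\le U/Y$. ∎

### C. Characterization of the monotone networks

We define four *obstructions*:

- $N_1$ is $W$ with a second link from $o$ to $a$;
- $N_2$ is $W$ with a link $ot$;
- $N_3$ is $W$ with a link $ba$;
- $N_4$ is $W$ with $oa$ subdivided by a node $c$, and with a link $cb$.

A *subnetwork* of $\mathcal G$ is a union of paths of $\mathcal G$. We say that $\mathcal G$ *contains* $N$ if the links of $N$ can be identified with distinct *marked* links of a subnetwork $\mathcal G'$ so that the following holds. The sets of marked links used by the paths of $\mathcal G'$ are exactly the link sets of the paths of $N$.

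Reversing a network does not change these link sets, so containing the reverse of $N$ is the same as containing $N$.

In an acyclic network, consider a link that is the only one leaving its tail or the only one entering its head. Contracting it removes it from the paths and otherwise leaves them unchanged. So $\mathcal G$ contains every network obtained from an acyclic subnetwork by such contractions. All contractions below are of this kind. We suppress nodes with one incoming and one outgoing link without mention.

We use one classical result [16], [17]: *an acyclic network that is not series-parallel has a subdivision of $W$ as a subgraph.*

An *ear* of a subnetwork $H$ is a path between two distinct nodes of $H$ that has no link and no inner node in $H$. Every link outside $H$ lies on an ear. We write $R^\circ$ for the set of inner nodes of a path $R$.

**Proposition 4.** *An acyclic network that contains no obstruction is a chain.*

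*Proof.* We use induction on the number of links, and may assume that $\mathcal G$ is not series-parallel. Take a subdivision of $W$ with branch nodes $o',a,b,t'$ and paths

$$\tau:o'\to a,\quad R_0:o'\to b,\quad R_1:a\to b,\quad R_2:a\to t',\quad\sigma:b\to t'.$$

Choose it so that $o'$ and $t'$ are as far apart as possible in a fixed topological numbering. Add paths $I:o\to o'$ and $J:t'\to t$, possibly trivial, and call the resulting subnetwork $H$.

*Step 1: every ear of $H$ has both ends on one of the five paths $I,R_0,R_1,R_2,J$.* Let the ear go from $p$ to $q$. By acyclicity, $q\in I$ implies $p\in I$, and $p\in J$ implies $q\in J$. The table lists all other positions.

| $p$ \ $q$ | $\tau^\circ\cup\{a\}$ | $R_0^\circ$ | $R_1^\circ$ | $b$ | $\sigma^\circ$ | $R_2^\circ\cup J$ |
|---|---|---|---|---|---|---|
| $I\cup R_0^\circ$ | 1 | • | 3 | • | 2 | 2 |
| $\tau^\circ$ | 1 | 4 | 4 | 4 | 2 | 2 |
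| $a$ | × | 4′ | • | • | 4′ | • |
| $R_1^\circ$ | × | 4′ | • | • | 4′ | 3′ |
| $R_2^\circ$ | × | 4 | 4 | 4 | 4′ | • |
| $\{b\}\cup\sigma^\circ$ | × | × | × | × | 1′ | 1′ |

An entry × would create a cycle. For a numbered entry, take the union of $H$ and the ear, and contract $I$ and $J$. If $p$ is an inner node of one of $\tau,\sigma,R_0,R_1,R_2$, to *pull* $p$ is to contract the part of that path before $p$. If $q$ is such an inner node, to *push* $q$ is to contract the part after $q$. For branch nodes these operations do nothing.

1. Pull $p$ and push $q$. The ear now joins $o'$ to $a$, giving $N_1$.
2. Pull $p$ and push $q$. The ear now joins $o'$ to $t'$, giving $N_2$.
3. Pull $p$ and contract $\sigma$. The nodes $o',a,q,t'$ span a Wheatstone network, and $R_0$ joins $o'$ to $t'$. This is $N_2$.
4. Push $q$. The path $\tau R_2$ has two inner branch nodes, $a$ and $p$, each joined to $b$. This is $N_4$.

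The primed cases are the reversals of the unprimed ones. Thus only the entries • can occur.

If $p\in I\setminus\{o'\}$ and $q\in R_0^\circ\cup\{b\}$, the ear yields a subdivision of $W$ that starts at $p$ and ends at $t'$. This contradicts our choice. The reversed situation, with $q\in J\setminus\{t'\}$, is excluded in the same way. In the remaining entries •, both ends lie on the same $R_k$.

*Step 2: ears of different paths have no common inner node.* Suppose that ears $Q$ and $Q'$ of two different paths $R$ and $R'$ among the five share an inner node. Reroute $R$ along $Q$, obtaining a path $R^+$ and a subnetwork $H^+$. Step 1 applies to $H^+$, since $o'$ and $t'$ are unchanged.

The part of $Q'$ up to its first node in $Q^\circ$ is a link of $Q$ or an ear of $H^+$, and it ends in the interior of $R^+$. So $Q'$ starts on $R^+$. Likewise, it ends on $R^+$. Then $R'$ and $R^+$ share two nodes, whereas any two of the five paths share at most one.

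*Step 3: conclusion.* Let $\mathcal G_I,\mathcal G_0,\mathcal G_1,\mathcal G_2,\mathcal G_J$ be the five paths together with their ears. By Steps 1 and 2, $\mathcal G$ is the series composition of $\mathcal G_I$, a middle network, and $\mathcal G_J$. The middle network is $W$ with its links replaced by $\tau,\sigma,\mathcal G_0,\mathcal G_1,\mathcal G_2$.

Suppose that some $\mathcal G_k$ is not series-parallel, so that it has a subdivision of $W$. For $k=0$, contract $\sigma$ in the union of $\mathcal G_0,\tau,R_1,\sigma$. For $k=1$, contract $\tau$ and $\sigma$ in the union of $\mathcal G_1,\tau,R_0,\sigma$. In both cases $\mathcal G_k$ is placed in parallel with a path, which yields $N_2$. The case $k=2$ is the reversal of $k=0$.

Hence the middle network is a bridge. By induction, $\mathcal G_I$ and $\mathcal G_J$ are trivial or chains. ∎

**Proposition 5.** *A network that contains no obstruction is acyclic.*

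*Proof.* Let $H$ be a maximal acyclic subnetwork. It is a chain by Proposition 4. Suppose that some path $P$ of $\mathcal G$ is not in $H$. Then $P$ consists of links of $H$ and of ears of $H$, which we call *jumps*. Every jump ends at a node from which its start is reachable in $H$. Otherwise, adding it to $H$ would give a larger acyclic subnetwork.

A *traversal* of a component of $H$ is a simple path between its terminals, made of its links and of jumps between its nodes. A traversal of a series composition splits into traversals of the factors, because it can advance to the next factor only through their common node. A traversal of a parallel composition stays in one component, because no jump meets a terminal or joins inner nodes of different components.

By induction, a traversal of a series-parallel network has no jump. So $P$ traverses some bridge of $H$ with a jump. We restrict $P$ to this bridge and use the notation of Definition 2.

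If $P$ starts along $\tau$, it follows $\tau$ to $a$, since a jump would revisit a node. Otherwise it starts with a traversal $R_0$ of $\mathcal G_0$, since it can leave the interior of $\mathcal G_0$ only at $b$. Symmetrically, $P$ ends with $\sigma$ or with a traversal $R_2$ of $\mathcal G_2$.

The paths $\tau R_2$ and $R_0\sigma$ have no jump. Suppose that $P$ starts with $\tau$ and ends with $\sigma$. Its middle part avoids the interior of $\mathcal G_0$, which is entered only from $o$ or $\sigma$. It also avoids the interior of $\mathcal G_2$, which is left only towards $\tau$ or $t$. So the middle part is a traversal of $\mathcal G_1$, and again there is no jump.

Therefore $P$ consists of $R_0$, a path from $b$ to $a$, and $R_2$. The path from $b$ to $a$ follows $\sigma$ up to a node $p\ne t$ and then leaves it. It cannot return, because $\sigma\setminus\{t\}$ is entered only at $b$. Symmetrically, it meets $\tau$ only in a final segment, starting at a node $q\ne o$. Let $Q$ be its part from $p$ to $q$.

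Choose a path $R_1$ of $\mathcal G_1$, and consider the union of $P$ and $\tau R_1\sigma$. Mark the first links of $\tau,R_0,R_1,Q$ as $oa,ob,ab,ba$. Mark the last links of $R_2,\sigma$ as $at,bt$. We list the paths of this union.

- A path that starts along $\tau$ reaches $a$. It then follows $R_2$, or it takes $ab$. In the second case it must end with all of $\sigma$, so it avoids $ba$.
- A path that starts along $R_0$ reaches $p$. It then follows $\sigma$, or it takes $ba$. In the second case it must end with $R_2$, so it avoids $ab$.

The marked sets are thus $\{oa,at\}$, $\{oa,ab,bt\}$, $\{ob,bt\}$ and $\{ob,ba,at\}$, and all four occur. Extending the union through the other factors of $H$ shows that $\mathcal G$ contains $N_3$, a contradiction. ∎

Call $\mathcal G$ *monotone* for a class of delays if the following holds for all delays in the class, all $D>0$ and all $\alpha<\beta$. No equilibrium with share $\beta$ has a larger total delay than an equilibrium with share $\alpha$.

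**Theorem 2 (Characterization).** *For a two-terminal network $\mathcal G$, the following are equivalent:*

1. *$\mathcal G$ is monotone for the delays satisfying Assumption 1;*
2. *$\mathcal G$ is monotone for the convex delays satisfying Assumption 1;*
3. *$\mathcal G$ contains none of $N_1,N_2,N_3,N_4$;*
4. *$\mathcal G$ is a chain.*

*If $\mathcal G$ contains $N_1$, $N_2$ or $N_3$, monotonicity already fails for affine delays with positive slopes.*

*Proof.* Statement 3 implies 4 by Propositions 4 and 5, and 4 implies 1 by Theorem 1. Clearly 1 implies 2. It remains to show that 2 fails if $\mathcal G$ contains an obstruction $N$, through a subnetwork $\mathcal G'$.

Section V gives non-negative, non-decreasing, convex $C^2$ delays on $N$, a demand, and shares $\alpha<\beta$. For each of the two shares, all equilibria have the same total delay, and these values satisfy $T_\alpha<T_\beta$. The delays are affine unless $N=N_4$.

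For $0<\varepsilon\le1$, assign the following delays in $\mathcal G$:

- on a marked link, its delay in $N$ plus $\varepsilon F$;
- on any other link of $\mathcal G'$, the delay $\varepsilon F$;
- on a link outside $\mathcal G'$, the delay $\Lambda+F$.

Here $\Lambda$ exceeds the marginal delay of every path of $\mathcal G'$, for all feasible loads and all $\varepsilon\le1$. These delays are convex and satisfy Assumption 1, and every equilibrium is supported on $\mathcal G'$.

Let $\varepsilon\to0$ with the share fixed. Any limit point of equilibrium path flows satisfies Definition 1 for $\varepsilon=0$. Grouping its paths by their marked links gives an equilibrium of $N$. By compactness, the equilibrium total delays for the two shares converge to $T_\alpha$ and $T_\beta$. So the larger share has the larger total delay when $\varepsilon$ is small. ∎

## V. Examples

The examples allow constant delays, which the proof of Theorem 2 perturbs into strictly increasing ones. Equilibria are still given by Definition 1.

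#### Example 1: the networks $N_1,N_2,N_3$

Let $D=4$ and

$$d_{oa}(F)=d_{bt}(F)=F,\qquad d_{ob}=d_{at}=2,\qquad d_{ab}=0.$$

Give the additional link the constant delay $3$ in $N_1$, $5$ in $N_2$ and $1$ in $N_3$. In each network, exactly one path $B$ avoids the original links $oa$ and $bt$. Its delay and marginal delay are both $5$.

For $\alpha=1/2$, let each class send one unit on $oat$ and one on $obt$. For $\beta=3/4$, let the selfish unit take $oabt$, and let the fleet send one unit on each of $oat$, $obt$ and $B$.

In both cases, $oa$ and $bt$ have aggregate load $2$ and fleet load $1$. The pairs (delay, marginal delay) are $(4,5)$ on $oat$ and $obt$, $(4,6)$ on $oabt$, and $(5,5)$ on $B$. The remaining path of $N_1$ has the pair $(5,6)$. Both assignments are therefore equilibria, with

$$T_\alpha=16<17=T_\beta.$$

For two equilibria with the same share, (2) gives

$$0\ge\langle\Delta d,\Delta x\rangle+\langle\Delta m,\Delta y\rangle=\sum_{l\in\{oa,bt\}}\big((\Delta F_l)^2+(\Delta y_l)^2\big).$$

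So the loads on $oa$ and $bt$ are unique, and so are $\theta$ and $\mu$. Hence $T=X\theta+Y\mu-y_{oa}^2-y_{bt}^2$ is unique.

#### Example 2: the network $N_4$

Let $D=200$ and

$$d_{oc}(F)=15F,\quad d_{ca}(F)=2F,\quad d_{ab}(F)=d_{bt}(F)=F,\quad d_{ob}=2121,\quad d_{at}=163,$$

$$d_{cb}(F)=120+\tfrac12F+\tfrac12\max\{F-6,0\}^{33}.$$

Then $d_{cb}(6)=123$, $d_{cb}'(6)=\tfrac12$, $d_{cb}(7)=124$ and $d_{cb}'(7)=17$. The table gives assignments for $\alpha=0.97$ and $\beta=0.995$.

| Share | Path | Selfish flow | Fleet flow | Delay | Marginal delay |
|---|---|---|---|---|---|
| $\alpha$ | $obt$ | 0 | 131 | 2259 | 2391 |
| $\alpha$ | $ocbt$ | 6 | 1 | 1297 | 2391 |
| $\alpha$ | $ocabt$ | 0 | 0 | 1297 | 2498 |
| $\alpha$ | $ocat$ | 0 | 62 | 1322 | 2391 |
| $\beta$ | $obt$ | 0 | 133 | 2261 | 2400 |
| $\beta$ | $ocbt$ | 0 | 6 | 1268 | 2400 |
| $\beta$ | $ocabt$ | 1 | 0 | 1268 | 2517 |
| $\beta$ | $ocat$ | 0 | 60 | 1290 | 2400 |

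Both assignments are equilibria, with

$$T_\alpha=386\,972<386\,989=T_\beta.$$

To prove uniqueness, fix the share. Subtract $d_{oc}+d_{bt}$ from every path delay, and $m_{oc}+m_{bt}$ from every path marginal delay. This leaves the equilibria unchanged.

Each class sends on $oc$ exactly what it does not send on $ob$. So $d_{ob}-d_{oc}$ and $m_{ob}-m_{oc}$ are, up to constants, the delay and marginal delay of a link $e$ with delay $15F$ that carries the load of $ob$. Similarly, $d_{at}-d_{bt}$ and $m_{at}-m_{bt}$ come from a link $e'$ with delay $F$ that carries the load of $at$.

The modified game is played on the series-parallel network

$$e\ \parallel\ cb\ \parallel\ \big(ca\cdot(ab\parallel e')\big),$$

where the dot denotes series composition. By statement 3 of Lemma 3, its equilibrium loads are unique. They determine the four path flows of each class.

## VI. Conclusion

For one fleet and one OD pair, the PoA is non-increasing in the fleet share for all delays satisfying Assumption 1 exactly when the network is a chain. Restricting to convex delays gives the same networks. The positive result rests on the monotonicity of the game in the selfish and aggregate loads, which replaces the strong monotonicity assumed in [1].

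Two questions are not settled here. First, the delay $d_{cb}$ in Example 2 violates the curvature condition (14) of [1]. For narrower classes, such as affine delays, the class of monotone networks may therefore be larger, although it still excludes every network containing $N_1$, $N_2$ or $N_3$. Second, we have not treated several fleets or several OD pairs.
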